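\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\risk}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Proj}{Proj}

\begin{document}

\title{\bf Errors Do Not Accumulate: Uniform-in-Time Accuracy for Spectral Learning of Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral learning of hidden Markov models (SHMM) forecasts by multiplying estimated matrices along the observed sequence. These matrices can have negative entries, and their errors are suspected of accumulating. The existing long-run guarantee requires all transition and emission probabilities to be bounded away from zero. In this paper, we (1) remove that condition: for every stationary full-rank HMM, and more generally every stationary process of finite rank, operators estimated to accuracy $\varepsilon$ give forecast error $O(\varepsilon\log(1/\varepsilon))$ at all times, outside an exceptional set whose exponential smallness we determine up to constants; (2) deduce that SHMM trained on $N$ triples has error $N^{-1/2}$ at all times, up to logarithms, after a single random perturbation of size $N^{-100}$, and with no perturbation when emissions are positive; and (3) show that projecting the state onto the simplex at each step, a proposed remedy for error propagation, can freeze the filter permanently where the unprojected recursion remains accurate. No mixing assumption is used. The main tool is the subharmonicity of the expected log-likelihood in the estimation error.
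\end{abstract}

\section{Introduction}

Hidden Markov models (HMMs) are usually fitted with the Baum-Welch algorithm \citep{baum}, which is a local search. The spectral algorithm (SHMM) of \citet{hsu} replaces the search with linear algebra on low-order moments. It returns one matrix for each output symbol, and forecasts by multiplying these matrices along the observed sequence. We call this recursion the \emph{spectral filter}. It need not be the Bayes filter of any model, and its state can leave the set of valid beliefs.

How long can the spectral filter be trusted? \citet{ma} prove a central limit theorem for the spectral likelihood of a sequence of fixed length. They attribute poor long-run performance to the propagation of errors, and propose the projected SHMM (PSHMM), which returns the state to the simplex after each update. With $N$ training triples, the bound of \citet[Theorem 6]{hsu} for sequences of length $t$ has order $t/\sqrt N$. The only guarantee we know for all $t$ is their Theorem 7. It assumes that every entry of every true operator is at least some $\alpha>0$, which excludes structural zeros and makes the bound deteriorate for sticky chains. It gives Kullback-Leibler error $N^{-1/4}$, and hence $\ell_1$ error $N^{-1/8}$. They leave open whether a direct $\ell_1$ analysis is possible and would do better. Stability results for Bayes filters \citep{legland,evendar,golowich} do not settle the question, because they concern states that remain probability vectors. One can sidestep it by restarting the filter on a sliding window, but that says nothing about the recursion itself.

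We show that errors do not accumulate, except for a very small set of estimates. Among all operators within $\varepsilon$ of the truth, a fraction of order at most $e^{-\theta}$ ever have expected forecast error above a constant times $\varepsilon(\log(1/\varepsilon)+\theta)$. This needs no positivity, no mixing and no hidden states, and the trade-off in $\theta$ is sharp. In particular, no bound that tends to zero with $\varepsilon$ holds for \emph{all} estimates uniformly over well-conditioned models, so a worst-case perturbation argument cannot give the result. For SHMM we obtain the rate $N^{-1/2}$ at all times, up to logarithms. This is the rate for estimating the bias of a coin.

The proof has two parts. The first shows that the filter can fail only if the estimated operators lose likelihood at an exponential rate. The second uses potential theory to show that few estimates do. Subharmonicity is a classical tool for Lyapunov exponents \citep{herman,craig}, and our sublevel estimate is of Cartan type \citep{levin,brudnyi}. Controlling directions through exterior squares is also classical \citep{bougerol}, and we use a submultiplicative form similar to that of \citet{benoist}. What makes these tools sharp here is that the data are drawn from the law defined by the unperturbed matrices. The subharmonic function then vanishes at the truth and grows at most linearly.

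The rest of this section fixes the models. Section \ref{sec:theory} proves the main theorem and its sharpness. Section \ref{sec:shmm} applies it to SHMM, Section \ref{sec:pshmm} treats PSHMM, and Section \ref{sec:disc} discusses scope. Throughout, $C$ and $c$ are positive absolute constants, which may change between lines, unless we say otherwise.

\subsection{The hidden Markov model}

Let $h_t$ be a Markov chain on $d$ states, with $\T_{ij}=\Pr(h_{t+1}=i\mid h_t=j)$, started from a stationary law $\pi$. The output $X_t$ takes one of $\ell\ge2$ values, with $O_{xi}=\Pr(X_t=x\mid h_t=i)$. Put $A_x=\T\diag(O_{x1},\dots,O_{xd})$. For a word $w=x_1\cdots x_n$, put $A_w=A_{x_n}\cdots A_{x_1}$. The probability of $w$ is
\begin{equation}\label{eq:oom}
P(w)=a^\top A_wb,
\end{equation}
with $a=\one$ and $b=\pi$ \citep{jaeger}. The true state and the optimal forecast of $X_{t+1}$ are
\[
b_t=A_{X_{1:t}}b/P(X_{1:t}),\qquad p_t(x)=a^\top A_xb_t .
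\]

\subsection{Spectral learning of HMM}\label{sec:est}

Let $U\in\R^{\ell\times d}$ have orthonormal columns, and let $y_t=U^\top e_{X_t}$. Define
\[
\mu=\E y_1,\qquad \Sigma=\E y_2y_1^\top,\qquad K_x=\E\big[y_3y_1^\top 1\{X_2=x\}\big].
\]
As in the theory of \citet{hsu} and \citet{ma}, we assume that $\Sigma$ is invertible and estimate the moments by averages over $N$ independent triples. SHMM sets
\[
\hat c_1=\hat\mu,\qquad \hat c_\infty^\top=\hat\mu^\top\hat\Sigma^{-1},\qquad \hat C_x=\hat K_x\hat\Sigma^{-1}.
\]
With $S=U^\top O$, we have $\Sigma=S\T\diag(\pi)S^\top$ and $K_x=SA_xS^{-1}\Sigma$. Thus
\[
\hat b=S^{-1}\hat c_1,\qquad \hat a=S^\top\hat c_\infty,\qquad \hat A_x=S^{-1}\hat C_xS
\]
estimate $b$, $a$ and $A_x$. The change of basis does not affect forecasts, and we use it only in the analysis. The spectral filter and its forecast are
\begin{equation}\label{eq:filter}
v_0=\hat b,\qquad v_t=\hat A_{X_t}v_{t-1},\qquad
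\hat p_t=\Proj\Big[\Big(\frac{\hat a^\top\hat A_xv_t}{\hat a^\top v_t}\Big)_{x\le\ell}\Big].
\end{equation}
Here $\Proj$ is Euclidean projection onto the simplex, and $\hat p_t$ is uniform if the denominator vanishes. In practice $v_t$ is rescaled at each step, which leaves $\hat p_t$ unchanged. The projection acts only on the reported forecast and is never fed back. We measure accuracy by
\[
\risk_t=\E\|\hat p_t-p_t\|_1,
\]
where the estimates are held fixed and the expectation is over a new sequence $X_{1:t}$.

\section{Theoretical Properties of the Spectral Filter}\label{sec:theory}

\subsection{Assumptions}

We work with a class larger than HMMs, described by three assumptions:
\begin{itemize}
\item Linear representation: Eq \ref{eq:oom} holds for some $a,b\in\R^d$ and real $d\times d$ matrices $A_x$.
\item Stationarity: the process $(X_t)$ is stationary. It need not be ergodic.
\item Observability: either (i) the model is an HMM with $\|Ov\|_1\ge\gamma\|v\|_1$ for all $v$ and some $\gamma>0$, or (ii) the representation is minimal, meaning that the vectors $A_wb$ span $\R^d$ and so do the vectors $A_w^\top a$.
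\end{itemize}
Every process with a linear representation has a minimal one \citep{jaeger}. Case (ii) therefore includes reduced-rank HMMs, HMMs with more states than symbols, and operator models that are not HMMs.

In case (i), let $\|\cdot\|$ be the $\ell_1$ norm. In case (ii), each $v$ is a linear combination of states $A_wb/P(w)$, so there is a finite signed measure $\nu_v$ on infinite sequences that gives mass $a^\top A_wv$ to the sequences beginning with $w$. Let $\|v\|$ be the total mass of $|\nu_v|$. This is a norm by minimality. In both cases
\begin{equation}\label{eq:norm}
\sum_x\|A_xv\|\le\|v\|,\qquad |a^\top v|\le\|v\|,\qquad\|b\|=1 .
\end{equation}
It follows that $\|A_wb\|=P(w)$, and hence that $\|A_wb_t\|=P(w\mid X_{1:t})$. Matrices and linear functionals carry the induced norms.

Define the \emph{memory length} $\tau$ as the least $n\ge1$ such that
\[
\sum_{|w|=n}\ \min_{\mathrm{rank}(M)\le1}\|A_w-M\|\le\frac{2^{-10}}{d}.
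\]
This is the time the true filter takes to forget its initial state. It can be short when the chain mixes slowly or not at all.

\begin{lemma}\label{lem:memory}
In case (i), $\tau\le C\gamma^{-2}\log(2d)$ for every $\T$. In case (ii), $\tau$ is finite.
\end{lemma}

Exponential forgetting in case (i) is due to \citet{golowich}, and case (ii) is the merging argument of \citet{blackwell}. The supplement gives a short proof of the form we need.

\subsection{Long-run framework for the spectral filter}

Let $\mathcal B_\varepsilon$ be the set of real tuples $\hat A=(\hat A_x)$ with $\sum_x\|\hat A_x-A_x\|\le\varepsilon$. It is a ball of dimension $D=\ell d^2$. We assume
\begin{equation}\label{eq:small}
0<\varepsilon\le\frac{2^{-11}}{d^2\tau},\qquad\|\hat b-b\|\le\varepsilon,\qquad\|\hat a^\top-a^\top\|\le\varepsilon .
\end{equation}
The long-run behavior of the filter is controlled by one number, the \emph{likelihood deficit}
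\[
\Delta(\hat A)=\liminf_{n\to\infty}\frac1n\,\E\log\frac{P(X_{1:n})}{|a^\top\hat A_{X_{1:n}}b|}.
\]
If $\hat A$ defines a probability law, this is a Kullback-Leibler rate. In general it lies in $[-\varepsilon,\infty]$.

\begin{lemma}\label{lem:deficit}
Under Eq \ref{eq:small}, every $\hat A\in\mathcal B_\varepsilon$ satisfies
\[
\sup_{t\ge0}\risk_t\le C\tau\big(\varepsilon\log(1/\varepsilon)+\max\{\Delta(\hat A),0\}\big).
\]
\end{lemma}

The proof is in the supplement. Long products of the estimated matrices are nearly of rank one, and they send almost every vector to nearly the right direction. A vector avoids this only by being almost annihilated. Each period of poor forecasts therefore costs likelihood in proportion to its length, and the deficit limits how often such periods occur.

\begin{lemma}\label{lem:cartan}
If $\hat A$ is uniform on $\mathcal B_\varepsilon$, then $\E\exp\{\Delta(\hat A)/(12\varepsilon)\}\le7D$.
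\end{lemma}

This proof is also in the supplement. Along a line through the truth, the estimated likelihood of a word of length $n$ is a polynomial of degree at most $n$. On average only $O(n\varepsilon)$ of its roots are nearby, so it is rarely small.

The two lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\le2^{-11}/(d^2\tau)$ and $\theta>0$. There is a set $\mathcal N\subset\mathcal B_\varepsilon$ with
\[
\mathrm{vol}(\mathcal N)\le7De^{-\theta}\,\mathrm{vol}(\mathcal B_\varepsilon)
\]
such that, for all $\hat A\in\mathcal B_\varepsilon\setminus\mathcal N$ and all $\hat a,\hat b$ satisfying Eq \ref{eq:small},
\[
\sup_{t\ge0}\risk_t\le C\tau\varepsilon\big(\log(1/\varepsilon)+\theta\big).
\]
\end{theorem}

\begin{proof}
Take $\mathcal N=\{\hat A\in\mathcal B_\varepsilon:\Delta(\hat A)>12\varepsilon\theta\}$. Lemma \ref{lem:cartan} and Markov's inequality bound its volume. Lemma \ref{lem:deficit} bounds the risk on its complement.
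\end{proof}

For an HMM in case (i), Lemma \ref{lem:memory} makes the bound independent of the transition matrix.

\subsection{Sharpness of Theorem \ref{thm:main}}

Consider the sticky two-state model
\begin{equation}\label{eq:sticky}
\T=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix},\qquad
O=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad
\pi=\begin{pmatrix}1/2\\1/2\end{pmatrix}.
\end{equation}
It has $\gamma=1/2$, so $\tau\le C$ for all $p$.

\begin{proposition}\label{prop:sharp}
Let $\varepsilon$ be sufficiently small, $p=\varepsilon/4$, $\hat a=a$ and $\hat b=b$. Whenever $C\log(1/\varepsilon)\le\theta\le1/\varepsilon$, there is a subset of $\mathcal B_\varepsilon$ of relative volume at least $ce^{-2\theta}$ on which $\sup_t\risk_t\ge c\varepsilon\theta$.
\end{proposition}

\begin{proof}
Take all $\hat A$ with $0\le(\hat A_x)_{21}\le\varepsilon e^{-\theta}$ for both $x$, and whose other six entries exceed the true ones by amounts in $[0,\varepsilon/4]$. This set lies in $\mathcal B_\varepsilon$ and has the stated volume. The odds $r_n=v_n(2)/v_n(1)$ are nonnegative and satisfy
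\[
r_0=1,\qquad r_n\le\Lambda_{X_n}r_{n-1}+e^{-\theta},\qquad\Lambda_x=1.01\,O_{x2}/O_{x1}.
\]
In state 1 the mean of $\sqrt{\Lambda_{X}}$ is below $0.9$. Given any hidden path with $h_1=\dots=h_n=1$ and $n\ge5\theta$, we therefore have
\[
\E\sqrt{r_n}\le0.9^n+10e^{-\theta/2}\le11e^{-\theta/2}.
\]

Let $j=\lfloor\theta/5\rfloor$ and $t=\lceil5\theta\rceil+j$. Consider the paths that stay in state 1 through some time $n\in[t-j,t)$ and then stay in state 2 through time $t+1$. Their total probability is $jp(1-p)^{t-1}/2\ge c\varepsilon\theta$. Given such a path, with probability at least $1/2$ we have $r_n\le484e^{-\theta}$, and then $r_t\le484\cdot5^je^{-\theta}\le\varepsilon$.

The event $F=\{r_t\le\varepsilon\}$ is determined by $X_{1:t}$, and on it $\hat p_t(2)\le1/4+C\varepsilon$. Since $p_t(2)=1/4+\Pr(h_{t+1}=2\mid X_{1:t})/2$,
\[
\risk_t\ge\tfrac12\Pr(F,\,h_{t+1}=2)-C\varepsilon\ge c\varepsilon\theta.\qedhere
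\]
\end{proof}

At $\theta=1/\varepsilon$, estimates within $\varepsilon$ of the truth have constant error. Error propagation is thus possible, but it causes constant error only on a set of relative volume $e^{-\Theta(1/\varepsilon)}$.

\section{Long-Run Guarantees for SHMM}\label{sec:shmm}

We return to the estimator of Section \ref{sec:est}. Let $\sigma\in(0,1]$ be a lower bound for the smallest singular value of $\Sigma$.

\subsection{Arbitrary transitions and emissions}

Empirical frequencies lie on a lattice, to which a volume bound does not directly apply. One small perturbation at training time removes this obstacle.

\begin{corollary}\label{cor:dither}
Fix $\beta\ge1/2$ and $N\ge2$. Add independent uniform variables on $[-N^{-\beta},N^{-\beta}]$ to the entries of the matrices $\hat C_x$, once. With probability at least $1-2/N$,
\[
\sup_{t\ge0}\risk_t\le\beta\Big(\frac\ell\sigma\Big)^{C}\frac{(\log N)^{3/2}}{\sqrt N}.
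\]
\end{corollary}

\begin{proof}
Since $\risk_t\le2$, we may assume that $N$ exceeds a large fixed power of $\ell/\sigma$. The matrix $\T\diag(\pi)O^\top$ is nonnegative with entries summing to one, so its spectral norm is at most one. Hence the singular values of $S$ lie in $[\sigma,\sqrt d]$, and case (i) holds with $\gamma=\sigma/\sqrt d$.

By Hoeffding's inequality, with probability $1-1/N$ every triple frequency has error at most $C\sqrt{\log(\ell N)/N}$. On this event $\hat\Sigma^{-1}$ has spectral norm at most $2/\sigma$. Using $\hat\Sigma^{-1}-\Sigma^{-1}=\hat\Sigma^{-1}(\Sigma-\hat\Sigma)\Sigma^{-1}$, we find that Eq \ref{eq:small} holds and $\hat A\in\mathcal B_\varepsilon$, with or without the perturbation, for
\begin{equation}\label{eq:eps}
\varepsilon=(\ell/\sigma)^C\sqrt{\log N/N}.
\end{equation}
Given the triples, $\hat A$ is uniform on a set containing a ball of radius $N^{-\beta}\sigma/d\ge N^{-\beta}\varepsilon$. Its density is therefore at most $N^{\beta D}$ times the uniform density on $\mathcal B_\varepsilon$. Apply Theorem \ref{thm:main} with $\theta=(\beta D+1)\log N+\log(7D)$.
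\end{proof}

Only the accuracy of the estimates was used. The same argument applies to other estimators of the operators, including those trained on one dependent sequence, once their error is bounded.

The perturbation cannot simply be dropped. A symbol of probability $1/N$ is absent from the training data with probability bounded away from zero. Its estimated matrix is then zero, and its first occurrence sets $v_t=0$ for good.

\subsection{Positive emissions}

If every state can emit every symbol, the observations supply the needed randomness.

\begin{theorem}\label{thm:plain}
Suppose that $U$ is nonrandom and all entries of $O$ are at least $o>0$. There is a constant $C_1$, depending only on $\ell$, $\sigma$ and $o$, such that with probability at least $1-C_1/\sqrt N$ the unperturbed SHMM satisfies
\[
\sup_{t\ge0}\risk_t\le C_1\frac{(\log N)^{5/2}}{\sqrt N}.
\]
\end{theorem}

The chain may be sparse, periodic, reducible or arbitrarily sticky. The proof is in the supplement. Sampling error makes the products $\hat A_x\hat A_{x'}$ span all matrices, so from any wrong state some pair of symbols starts a recovery.

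\section{Projected SHMM Can Freeze}\label{sec:pshmm}

\citet[Section 3.2]{ma} project the state after each spectral update and continue from the projected state. We give their method the true emission means. In the coordinates of Section \ref{sec:est}, projection-onto-simplex is then
\[
\hat w_t=\Proj\Big[\frac{\hat A_{X_t}\hat w_{t-1}}{\hat a^\top\hat A_{X_t}\hat w_{t-1}}\Big],
\]
with forecast $O\hat w_t$. In the example below it coincides with their Euclidean projection-onto-polyhedron.

\begin{theorem}\label{thm:freeze}
Take the model in Eq \ref{eq:sticky} with $p=N^{-1/2}$ and $U=I$. For all large $N$, the following holds with probability at least $c$ over the training triples. Almost surely $\hat w_t=e_1$ for all sufficiently large $t$, and
\[
\liminf_{t\to\infty}\E\|O\hat w_t-p_t\|_1\ge\tfrac12 .
\]
\end{theorem}

A constant forecast of $(1/2,1/2)$ does at least as well. Theorem \ref{thm:plain} applies to this model with absolute constants, so the unprojected filter has error tending to zero uniformly in time.

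\begin{proof}
Let $\xi_k=O^{-1}e_{X_k}$, and let $\hat\E$ denote the average over the triples. Then
\[
\hat A_x-A_x=\hat\E\big[(\xi_31\{X_2=x\}-A_x\xi_2)\xi_1^\top\big]\,\big(\hat\E\,\xi_2\xi_1^\top\big)^{-1}.
\]
The first average has bounded, centered summands, and the second tends to $I/2$. By the central limit theorem, the four variables $\sqrt N(\hat A_x)_{ij}$ with $i\ne j$ have a joint normal limit. Its covariance is that of the centered variables
\[
2\big(\xi_3(i)1\{X_2=x\}-O_{xi}\xi_2(i)\big)\xi_1(j)
\]
under $p=0$, where all eight triples have positive probability. These four functions are linearly independent. Indeed, $\xi_1(1)$ and $\xi_1(2)$ are linearly independent functions of $X_1$, so a vanishing combination vanishes for each $j$ separately. Since $\xi_3(i)$ is not constant, its coefficients are then zero. The limit is thus nondegenerate, and with probability at least $c$,
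\[
(\hat A_x)_{21}<0<(\hat A_x)_{12}\qquad(x=1,2).
\]
We may also assume that all entries of $\hat A-A$ are small.

Here $\hat a=\one$, because $\one^\top\hat\Sigma=\hat\mu^\top$. On observing $x$, the odds $r=\hat w(2)/\hat w(1)\in[0,\infty]$ are updated by
\[
r\mapsto\max\Big\{0,\ \frac{(\hat A_x)_{21}+(\hat A_x)_{22}\,r}{(\hat A_x)_{11}+(\hat A_x)_{12}\,r}\Big\}.
\]
Both maps fix zero. The map for $x=1$ is bounded, and is at most $\max\{0,r/2-|(\hat A_1)_{21}|\}$. A sufficiently long run of 1's therefore sends every state to $e_1$, and such a run occurs almost surely. Finally, $\E\|Oe_1-p_t\|_1\ge\|Oe_1-\E p_t\|_1=1/2$.
\end{proof}

\section{Discussion}\label{sec:disc}

\paragraph{Projection is safest at the output.} A small negative weight on a state is as useful to the linear recursion as a small positive one. When the evidence favors that state, the weight grows in magnitude, and normalization removes its sign. Projection inside the loop replaces the weight by zero, from which it may never grow. Projecting only the reported forecast bounds the loss and keeps the ability to recover. Theorem \ref{thm:freeze} does not rule out benefits of PSHMM in other regimes.

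\paragraph{Very large losses need not indicate accumulation.} The Gaussian experiments of \citet{ma} use a linear kernel. Its population recursion is not the Bayes filter, so our theorems do not cover it. The raw forecast there has the form $Fy/(\hat c_\infty^\top Fy)$, where $y$ is the newest observation and the matrix $F$ depends on the past. If $F$ has rank at least two, the denominator vanishes at points where the numerator does not. The norm of the forecast then has infinite mean in a single step, even with exact moments.

\paragraph{Several settings remain open.} We have treated finite alphabets, stationary data, and estimates that stay fixed while the filter runs. We have not treated estimated kernels for continuous outputs, or online updating with forgetting. We also do not know whether the perturbation in Corollary \ref{cor:dither} can be omitted, as $N\to\infty$, for every fixed HMM with zeros in its emission matrix.

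\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTAL MATERIALS}\end{center}

\section{Proof for Lemma \ref{lem:memory}}

\emph{Case (i).} Let $v_+$ and $v_-$ be the positive and negative parts of $v$, and put $\phi(v)=\sqrt{\|v_+\|\|v_-\|}$. We have $\|(A_xv)_\pm\|\le(Ov_\pm)_x$. If both parts are nonzero, the probability vectors $f_\pm=Ov_\pm/\|v_\pm\|$ are at $\ell_1$ distance at least $2\gamma$. Hence $\sum_x\sqrt{f_+(x)f_-(x)}\le\sqrt{1-\gamma^2}$, and for every $v$,
\begin{equation}\label{eq:phi}
\sum_x\phi(A_xv)\le e^{-\gamma^2/2}\phi(v).
\end{equation}

Fix $i$ and a word $w$ of length $n$ with $A_w\ne0$. Let $u=A_we_i$ and $y=A_w\one$, so that $0\le u\le y$. Put $s_0=\|u\|/\|y\|$. The two parts of $u-s_0y$ have the same norm, say $m_w$. The function $s\mapsto\phi(u-sy)$ vanishes outside $[0,1]$ and is at least $m_w-|s-s_0|\,\|y\|$. Its integral is therefore at least $m_w^2/\|y\|$. Applying Eq \ref{eq:phi} repeatedly to $e_i-s\one$ gives
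\[
\sum_w\frac{m_w^2}{\|A_w\one\|}\le\sqrt d\,e^{-\gamma^2n/2}.
\]
Since $\sum_w\|A_w\one\|=d$, Cauchy-Schwarz gives $\sum_wm_w\le de^{-\gamma^2n/4}$. Replacing each column $u$ of $A_w$ by its multiple $s_0y$ of $y$ produces a rank-one matrix. The total error over all words is at most $2d^2e^{-\gamma^2n/4}$, which proves the bound on $\tau$.

\emph{Case (ii).} Choose a basis $b^1,\dots,b^d$ among the states $A_wb/P(w)$, and let $\bar b$ be its average. Let $f_i=d\nu_{b^i}/d\nu_{\bar b}$, and let $f_i(w)$ be its conditional mean under $\nu_{\bar b}$ given the prefix $w$. Then
\[
\sum_{|w|=n}\|A_wb^i-f_i(w)A_w\bar b\|=\int|f_i-f_i(X_{1:n})|\,d\nu_{\bar b}\longrightarrow0
\]
by martingale convergence. The linear map $b^i\mapsto f_i(w)A_w\bar b$ has rank at most one, so $\tau$ is finite. \qed

\section{Proof for Lemma \ref{lem:deficit}}

\subsection{Short horizons}

Let $\rho(u,v)=\min_\pm\big\|u/\|u\|\pm v/\|v\|\big\|$, with value 2 if either vector is zero. It satisfies the triangle inequality, and $\rho(u,v)\le2\|u-sv\|/\|u\|$ for every real $s$ and $u\ne0$.

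We first reduce the forecast error to $\rho$. Write $\rho=\rho(v_t,b_t)$, suppose $\rho+\varepsilon\le1/2$, and rescale $v_t$ to the unit vector at distance $\rho$ from $b_t$. By Eq \ref{eq:norm}, the numerators in Eq \ref{eq:filter} are within $\rho+3\varepsilon$ of $p_t$ in $\ell_1$, and the denominator is within $\rho+\varepsilon$ of one.

Projection at most doubles the $\ell_1$ distance to a probability vector $p$. To see this, write $\Proj q=(q-s\one)_+$. If $s\ge0$ then $(\Proj q-p)_+\le(q-p)_+$, and if $s<0$ the same holds for negative parts. The two parts of $\Proj q-p$ have equal mass. It follows that
\begin{equation}\label{eq:readout}
\|\hat p_t-p_t\|_1\le16\big(\rho(v_t,b_t)+\varepsilon\big),
\end{equation}
and this is trivial when $\rho+\varepsilon>1/2$.

Expanding the products and using Eq \ref{eq:norm} gives
\begin{equation}\label{eq:sum}
\sum_{|w|=n}\|\hat A_wv\|\le(1+\varepsilon)^n\|v\|,\qquad
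\sum_{|w|=n}\|(\hat A_w-A_w)v\|\le\big((1+\varepsilon)^n-1\big)\|v\|.
\end{equation}
The same bounds hold for sums of operator norms with an extra factor $d$, since $\|M\|\le\sum_i\|Mu_i\|$ for an Auerbach basis $(u_i)$.

Now let $v$ depend on $X_{1:s}$, and suppose $n\varepsilon\le1$. If $v\ne0$, rescale it to the unit vector nearest $b_s$. Since $P(w\mid X_{1:s})\,\rho(\hat A_wv,A_wb_s)\le2\|\hat A_wv-A_wb_s\|$, we obtain
\begin{equation}\label{eq:short}
\E\big[\rho(\hat A_{X_{s+1:s+n}}v,\,b_{s+n})\mid X_{1:s}\big]\le6\big(\rho(v,b_s)+n\varepsilon\big).
\end{equation}

We also use Markov's inequality in the following form. If a random word $W$ has law $Q$, possibly conditional, and $f\ge0$, then
\begin{equation}\label{eq:markov}
\Pr\big(f(W)>\kappa Q(W)\big)\le\kappa^{-1}\sum_wf(w).
\end{equation}

\subsection{Long products are nearly of rank one}

Give $\R^d\otimes\R^d$ the projective tensor norm, and write $u\wedge v=u\otimes v-v\otimes u$. Let $\omega(M)$ be the norm of $M\otimes M$ on antisymmetric tensors. Then $\omega$ is submultiplicative, $\omega(M)\le\|M\|^2$, and $\omega$ vanishes on matrices of rank at most one.

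If $\varphi$ is a functional of norm one with $\varphi(z)=\|z\|>0$, applying it to the second factor of $v\wedge z$ gives
\begin{equation}\label{eq:contract}
\Big\|v-\frac{\varphi(v)}{\|z\|}z\Big\|\le\frac{\|v\wedge z\|}{\|z\|}.
\end{equation}
Consequently
\begin{equation}\label{eq:angle}
\rho(Mu,Mv)\le\frac{4\,\omega(M)\|u\|\|v\|}{\|Mu\|\|Mv\|}.
\end{equation}

For $|w|=\tau$, the definition of $\tau$ and Eq \ref{eq:sum} let us write $\hat A_w=M_w+F_w$, where $M_w$ has rank at most one and
\[
\sum_w\|F_w\|\le2^{-10}/d+2d\tau\varepsilon\le2^{-9}/d .
\]
We have $\omega(\hat A_w)\le\|F_w\|(2\|\hat A_w\|+\|F_w\|)$ and $\sum_w\|\hat A_w\|\le2d$. Cauchy-Schwarz now gives
\begin{equation}\label{eq:gap}
\sum_{|w|=\tau}\omega(\hat A_w)^{1/2}\le(5/512)^{1/2}<e^{-2}.
\end{equation}
By submultiplicativity, the sum is at most $e^{-2n}$ for words of length $n\tau$, and at most $2de^{-2\lfloor n/\tau\rfloor}$ for words of any length $n$.

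\subsection{A reference filter with typical growth}

Assume $\Delta=\Delta(\hat A)<\infty$, since otherwise there is nothing to prove. By Eq \ref{eq:sum},
\[
Y_n=\frac{\|\hat A_{X_{1:n}}b\|}{(1+\varepsilon)^nP(X_{1:n})}
\]
is a supermartingale with $Y_0=1$. It is almost surely positive, because $\Delta$ is finite. The sequence $\E[-\log Y_n]$ is nondecreasing. The lower limit of $\E[-\log Y_n]/n$ is thus at most $\Delta+\varepsilon$, also along multiples of $\tau$.

By Eqs \ref{eq:readout} and \ref{eq:short}, it is enough to bound $\E\rho(v_t,b_t)$ at multiples of $\tau$. \emph{For the rest of this proof, one unit of time is a block of $\tau$ symbols}, and $X_n$, $Y_n$, $v_n$, $b_n$ are indexed accordingly. Put
\[
\eta=\tau\varepsilon,\qquad\lambda=\tau(\Delta+\varepsilon),\qquad L=\lceil4\log(d/\eta)\rceil .
\]
Eq \ref{eq:small} implies $30\le L\le C\log(1/\varepsilon)$ and $L\eta\le1$. We will show
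\begin{equation}\label{eq:goal}
\E\rho(v_t,b_t)\le C(\lambda+L\eta).
\end{equation}
For $t\le L$ this follows from Eq \ref{eq:short}. Fix $t>L$.

Let $r_n=Y_n/Y_{n-1}$ and $\psi(r)=r-1-\log r\ge0$. Since $\E r_n\le1$,
\[
\sum_{n\le m}\E\psi(r_n)\le\E[-\log Y_m].
\]
Call a time $s$ \emph{bad} if $Y_{s+n}/Y_s<e^{-n/4}$ for some $1\le n\le t$. The elementary inequality $-\log r\le1/8+17\psi(r)$ shows that such an $n$ satisfies $n\le136\sum_{i=s+1}^{s+n}\psi(r_i)$.

Cover the bad times in $[0,m-t]$ by disjoint intervals $[s,s+n)$ of this kind, choosing them greedily from the left. The expected number of these bad times is then at most $136\,\E[-\log Y_m]$. Average over $s\le m-2t$ and let $m\to\infty$ along a suitable subsequence. We obtain a nonrandom $s$ with
\begin{equation}\label{eq:bad}
\Pr(s\text{ is bad})+\Pr(s+t-L\text{ is bad})\le272\lambda+\eta .
\end{equation}

By stationarity, we may extend the sequence $X_1,X_2,\dots$ backwards by $s$ blocks and start $Y$ there. Let $z_0$ be the unit vector in the direction of $\hat A_{X_{1-s:0}}b$, and define
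\[
z_n=\hat A_{X_{1:n}}z_0,\qquad q_n=P(X_{1:n}\mid X_{1-s:0}).
\]
Outside an event whose probability is bounded by Eq \ref{eq:bad},
\begin{equation}\label{eq:growth}
\|z_n\|\ge e^{-n/4}q_n\quad(n\le t),\qquad
\frac{\|z_t\|}{\|z_{t-L}\|}\ge e^{-L/4}\frac{q_t}{q_{t-L}}.
\end{equation}

\subsection{Comparing the filters}

Let $W=X_{t-L+1:t}$, $\bar q=P(W\mid X_{1:t-L})$ and $\bar v=\hat A_Wb_{t-L}$. By Eqs \ref{eq:sum}, \ref{eq:markov} and \ref{eq:gap}, the following statements hold outside a further event of probability at most $C(de^{-L/4}+L\eta)\le CL\eta$:
\begin{enumerate}
\item[(a)] $\omega(\hat A_{X_{1:n}})^{1/2}\le e^{-n}q_n$ for $L\le n\le t$;
\item[(b)] $\|\hat A_{X_{n+1}}\|\le e^{n/4}q_{n+1}/q_n$ for $L\le n<t$;
\item[(c)] $\|\hat A_{X_{1:L}}\|\le e^{L/4}P(X_{1:L})$ and $\|v_L\|\ge P(X_{1:L})/2$;
\item[(d)] $\omega(\hat A_W)^{1/2}\le e^{-L}\min\{\bar q,\ q_t/q_{t-L}\}$ and $\|\bar v\|\ge\bar q/2$.
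\end{enumerate}
For the two lower bounds, apply Eq \ref{eq:markov} with $\kappa=1/2$ to $\|\hat A_w\hat b-A_wb\|$ and to $\|(\hat A_w-A_w)b_{t-L}\|$. From now on, assume Eq \ref{eq:growth} and (a)--(d).

First, Eq \ref{eq:angle}, Eq \ref{eq:growth} and (d) give $\rho(z_t,\bar v)\le8e^{-L}$.

Next we compare $v_t$ with $z_t$. Choose functionals $\varphi_n$ of norm one with $\varphi_n(z_n)=\|z_n\|$, and write
\[
v_n=\alpha_nz_n+g_n,\qquad\alpha_n=\varphi_n(v_n)/\|z_n\|.
\]
For $L\le n\le t$, Eq \ref{eq:contract}, (a) and $\|\hat b\|\le2$ give
\[
\|g_n\|\le\frac{4\,\omega(\hat A_{X_{1:n}})}{\|z_n\|}\le4e^{-7n/4}q_n\le4e^{-3n/2}\|z_n\|.
\]
Since $v_{n+1}=\alpha_nz_{n+1}+\hat A_{X_{n+1}}g_n$, (b) gives, for $L\le n<t$,
\[
|\alpha_{n+1}-\alpha_n|\le\frac{\|\hat A_{X_{n+1}}\|\|g_n\|}{\|z_{n+1}\|}\le6e^{-n}.
\]
By (c), $|\alpha_L|\ge(\|v_L\|-\|g_L\|)/\|z_L\|\ge e^{-L/4}/2-4e^{-L}$. Therefore
\[
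|\alpha_t|\ge e^{-L/4}/2-14e^{-L}\ge e^{-L/4}/4,\qquad
\rho(v_t,z_t)\le\frac{2\|g_t\|}{|\alpha_t|\|z_t\|}\le32e^{-L}.
\]

Finally, $\E\rho(\bar v,b_t)\le6L\eta$ by Eq \ref{eq:short}. The triangle inequality, with $\rho\le2$ on the excluded events, proves Eq \ref{eq:goal} and the lemma. \qed

\section{Proof for Lemma \ref{lem:cartan}}

In polar coordinates, $\hat A=A+s\Theta$. Here $\sum_x\|\Theta_x\|=\varepsilon$, and $s\in[0,1]$ is independent of $\Theta$ with density $Ds^{D-1}\le D$. Fix $\Theta$ and $n$. For complex $z$, define
\[
f(z)=\frac1n\sum_{|w|=n,\ P(w)>0}P(w)\log\Big|\frac{a^\top(A+z\Theta)_wb}{P(w)}\Big|.
\]
Each ratio is a polynomial in $z$ that equals one at zero, so $f(0)=0$. Expanding in powers of $z$ and using Eq \ref{eq:norm} gives
\[
\sum_w|a^\top(A+z\Theta)_wb|\le(1+\varepsilon|z|)^n .
\]
By concavity of the logarithm, $f(z)\le\varepsilon|z|$ for all complex $z$.

Let $m$ be the measure that puts mass $P(w)/n$ on each root in $\{|\zeta|<2\}$ of the polynomial for $w$, counted with multiplicity. Let $m_0$ be its total mass. Jensen's formula on the circle of radius $2e$ gives $m_0\le2e\varepsilon<6\varepsilon$.

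The Poisson-Jensen formula in the disc of radius 2 reads
\[
2\varepsilon-f(z)=H(z)+\int\log\Big|\frac{4-\bar\zeta z}{2(z-\zeta)}\Big|\,dm(\zeta).
\]
Here $H$ is the Poisson integral of $2\varepsilon-f$, so it is harmonic and nonnegative. The integral is nonnegative too, so $H(0)\le2\varepsilon$. Harnack's inequality gives $H\le6\varepsilon$ on the unit disc. For $s\in[0,1]$, it follows that
\[
-f(s)\le4\varepsilon+\int\log\frac3{|s-\zeta|}\,dm(\zeta),
\]
where the integrand is nonnegative. If $m_0>0$, convexity of the exponential and $m_0\le6\varepsilon$ give
\[
\int_0^1e^{-f(s)/(12\varepsilon)}ds\le e^{1/3}\int\!\!\int_0^1\Big(\frac3{|s-\zeta|}\Big)^{1/2}ds\,\frac{dm(\zeta)}{m_0}\le2\sqrt6\,e^{1/3}<7 .
\]
If $m_0=0$, the bound of 7 is immediate. Since $\Delta(A+s\Theta)$ is the lower limit of $-f(s)$ as $n\to\infty$, Fatou's lemma completes the proof. \qed

\section{Proof for Theorem \ref{thm:plain}}

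In this proof, constants may depend on $\ell$, $\sigma$ and $o$, the sample size $N$ is large, and time is counted in single symbols. With probability $1-1/N$, the estimates have the accuracy $\varepsilon$ of Eq \ref{eq:eps}. The smallest singular value of $\T$ is at least $\sigma/d$, so each $\hat A_x$ is then invertible and $v_t$ never vanishes.

\paragraph{Products of length two span all matrices.} Consider
\[
G=(\det\hat\Sigma)^{4d^2}\det\Big(\sum_{|u|=2}\mathrm{vec}(\hat C_u)\mathrm{vec}(\hat C_u)^\top\Big).
\]
This is a polynomial, of degree at most some constant $k$, in the first $\ell^3-1$ triple frequencies.

Evaluate it at the triple law of the HMM with the same $O$, uniform initial law and transition matrix $\T_*=(I+\one\one^\top/d)/2$. The rows of $O$ span $\R^d$ with bounded coefficients. The products of length two in this model therefore span, with bounded coefficients, all the matrices
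\[
\T_*e_ie_i^\top\T_*e_je_j^\top=(\T_*)_{ij}\,\T_*e_ie_j^\top .
\]
These form a well-conditioned basis, so $G\ge c$ at this point. Hence some coefficient of $G$ has magnitude at least $c$.

Let $g$ be a univariate polynomial of degree at most $k$, with leading coefficient $g_0$ and roots $\zeta_i$. Each of its coefficients has magnitude at most $2^k|g_0|\prod_i\max\{1,|\zeta_i|\}$. If $z\in[0,1]$ is at distance at least $1/(2N)$ from every root, then $|z-\zeta_i|\ge\max\{1,|\zeta_i|\}/(4N)$. For all but $k$ points $z\in\{0,1/N,\dots,1\}$, the value $|g(z)|$ is therefore at least $(8N)^{-k}$ times the largest coefficient magnitude.

Reveal the first $\ell^3-1$ frequencies one at a time and substitute them into $G$. Every triple has probability at least $o^3$. Each count is thus conditionally binomial with success probability in $[o^3,1-o^3]$, and with at least $cN$ trials outside an event of probability $e^{-cN}$. Its atoms then have mass at most $C/\sqrt N$. Except with probability $C/\sqrt N$, each substitution reduces the largest coefficient by a factor of at most $(8N)^k$, so that $|G|\ge N^{-C}$.

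The Gram matrix in $G$ has bounded entries and $|\det\hat\Sigma|\le1$, so its smallest eigenvalue is at least $N^{-C}$. Every matrix of norm one is thus a combination of the $\hat A_u$, $|u|=2$, with coefficients at most $N^C$. Apply this to a rank-one map that sends $v/\|v\|$ to a unit vector at which $M$ attains its norm. For some constant $\kappa$, we obtain
\begin{equation}\label{eq:span}
\max_{|u|=2}\|M\hat A_uv\|\ge N^{-\kappa}\|M\|\|v\|\qquad\text{for all $M$ and $v$}.
\end{equation}

\paragraph{Recovery from any state.} Fix estimates with these properties, and let $L=\lceil C\log N\rceil$. A \emph{round} is a block $W=uw$ with $|u|=2$ and $|w|=L$. Condition on the past. Let $v$ and $b'$ be the estimated and true states at the start of the round, and let $q=\|A_Wb'\|$. Call the round successful if $\rho(\hat A_Wv,\hat A_Wb')\le1/N$.

Given also the hidden path and $w$, each value of $u$ has probability at least $o^2$. By Eq \ref{eq:span} and $\|\hat A_u\|\le2$, with probability at least $o^2$ we have
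\[
\|\hat A_Wv\|\ge\tfrac12N^{-\kappa}\|\hat A_W\|\|v\|.
\]
Choose the constant in $L$ large. By Eqs \ref{eq:sum}, \ref{eq:markov} and \ref{eq:gap}, outside an event of probability $o^2/2$ we also have $\|\hat A_Wb'\|\ge q/2$ and $\omega(\hat A_W)\le N^{-\kappa-2}q^2$. When all three inequalities hold, Eq \ref{eq:angle} gives $\rho(\hat A_Wv,\hat A_Wb')\le32N^{-2}$. Each round therefore succeeds with conditional probability at least $o^2/2$.

Let $J=\lceil2o^{-2}\log N\rceil$. If $t\le J(L+2)$, Eq \ref{eq:short} gives $\E\rho(v_t,b_t)\le CJL\varepsilon$. Otherwise, consider the $J$ consecutive rounds ending at time $t$. They all fail with probability at most $1/N$.

At the end of a successful round, the state error is at most $1/N+\rho(\hat A_Wb',A_Wb')$. For each round, the last term has expectation at most $6(L+2)\varepsilon$. Apply Eq \ref{eq:short} from the end of the first successful round, and sum over its $J$ possible positions. This gives
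\[
\E\rho(v_t,b_t)\le C(1/N+JL\varepsilon).
\]
Eqs \ref{eq:eps} and \ref{eq:readout} complete the proof. \qed

\end{document}
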